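# Beyond Mean Square: The Pathwise Mixing Rate of Implicit Gossiping over Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over unreliable links, the algorithm FedPBC of Xiang et al. ends each round by replacing the models of the connected clients with their average. Its analysis rests on the fact that this *implicit gossiping* shrinks the expected squared disagreement among the $m$ clients by a factor $\rho$ per round. We ask how fast the disagreement shrinks in an actual run.

We show that the expectation is carried by rare runs. For arbitrary nonuniform and time-varying link probabilities, the pathwise factor is at most $\rho^2+o(1)$ as $m\to\infty$, and the exponent 2 is sharp. For static probabilities $p_i$ bounded away from 0 and 1, the factor is asymptotically $m^{-2/\tau}$, where $\sum_i(1-p_i)^\tau=1$. Hence the weakest link, which determines $\rho$, need not affect the rate at all. With uniform links, the error follows a staircase with a drop at every multiple of $\tau$. We also find the exact rate when a fixed number $k$ of clients is averaged per round. It equals the mean-square rate for $k\le3$ and is strictly faster for $k\ge4$.

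## I. INTRODUCTION

In federated learning, a parameter server (PS) coordinates the training of one model by many clients, and typically hears from only some of them in each round. Xiang et al. [1] let the link of client $i$ be active in round $t$ with an unknown probability $p_i^t\ge c$. They show that Federated Averaging is then biased, and they propose *Federated Postponed Broadcast* (FedPBC). In FedPBC, the PS returns the average of the received models to their senders at the end of the round. Communication therefore acts through a random averaging matrix $W^{(t)}$, and the analysis depends on how quickly $W^{(t)}\cdots W^{(1)}$ approaches the exact averaging matrix.

This product is controlled in [1] through its second moment, which decays as $\rho^t$ with $\rho\le1-c^4[1-(1-c)^m]^2/8$. The extended version [2] and the successor algorithm FedAWE [3] use the same estimate, and the same matrices appear in recent work on over-the-air FL [4]. However, the second moment includes runs in which some client never connects, and such runs become rare after $O(\log m)$ rounds. *What is the mixing rate once every client has been heard?*

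To the best of our knowledge, existing results do not answer this question. Second-moment analysis of gossip is classical [5]. Fagnani and Zampieri [6] compared it with the Lyapunov exponent and argued, through concentration bounds, that the mean square is the appropriate description of large networks. We find that on the exponential scale this depends on how many clients are averaged at once. Chatterjee et al. [7] and Caputo et al. [8] located the time at which repeated averaging of uniform pairs or blocks first mixes in $\ell_1$. Our question concerns the decay after that time, and allows nonuniform links.

The variational expression in our Theorem 3 is the free energy of a branching random walk. Expressions of this type were derived by Cook and Derrida [9] for sparse random matrices, and established for kinetic equations, which correspond to $m=\infty$, by Buraczewski et al. [10]. We prove that it governs the finite system long after the branching approximation has broken down.

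**Contributions.**

- For all nonuniform, time-varying links, we improve $\rho^t$ to $(\rho^2+o(1))^t$, up to a polynomial prefactor, with high probability and simultaneously for all $t$ (Theorem 1). No sharper estimate of $\rho$ can give this, since the second-moment bound is an equality for uniform links.
- For static nonuniform links, we determine the pathwise rate (Theorem 2). For uniform links, we also determine the staircase profile that produces it (Proposition 1).
- For cohorts of bounded size, we determine the rate and locate the transition at which it separates from the mean-square rate (Theorem 3).
- We show that the time to *exact* consensus can be quasi-polynomial or exponential in $m$, depending on the arithmetic of $m$ (Proposition 2).

## II. PROBLEM FORMULATION

There are $m\ge3$ clients. Let $\mathcal A^t$ be the *cohort* of clients with active links in round $t\ge1$. Unless stated otherwise, the events $\{i\in\mathcal A^t\}$ are independent across clients and rounds and have probabilities $p_i^t$. Put $c_t=\min_ip_i^t$.

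For $\mathcal A\subseteq[m]$, the matrix $W_{\mathcal A}$ replaces the entries of $x\in\mathbb R^m$ indexed by $\mathcal A$ with their mean $\bar x_{\mathcal A}$, and leaves the others unchanged. We set $\bar x_\emptyset=0$. As in [1], define

$$W^{(t)}=W_{\mathcal A^t},\qquad J=\tfrac1m\mathbf 1\mathbf 1^\top,\qquad \rho(t)=\lambda_2\big(\mathbb E[(W^{(t)})^2]\big),\qquad \rho=\sup_t\rho(t).$$

We study $\Pi_t=W^{(t)}\cdots W^{(1)}$. For a disagreement vector $x\perp\mathbf 1$, write $x^t=\Pi_tx$. Let $y_t$ be the mean of $x^{t-1}$ over $\mathcal A^t$, which is the value sent by the PS. Lemma 2 of [1] states that

$$\mathbb E\|x^t\|^2\le\rho^t\|x\|^2. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\beta$ is the $\ell_\beta$ norm. A bound on $\|\Pi_t-J\|$ applies to all model coordinates at once. Limits are taken as $m\to\infty$, "w.h.p." means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability.

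## III. A CASE STUDY ON UNIFORM LINKS

Let $p_i^t=p$ for a fixed $p\in(0,1)$. Then (1) is an equality. It takes about $\tau=\log m/\log\frac1{1-p}$ rounds for every client to connect once.

**Proposition 1 (Staircase).** *Fix $c>0$ with $c\le p\le1-c$ and a non-integer $\theta>0$. Let $x\perp\mathbf 1$ satisfy $\|x\|_\infty\le1$ and $\|x\|^2\ge cm$. For $t=\lfloor\theta\tau\rfloor$,*

$$\frac{\mathbb E\|x^t\|^2}{\|x\|^2}=m^{-\theta+o(1)},\qquad\text{whereas}\qquad\frac{\|x^t\|^2}{\|x\|^2}=m^{-\theta-\lfloor\theta\rfloor+o_P(1)}.$$

All proofs are in the Appendix. The intuition is as follows. A large cohort has a mean close to zero, so the error is held mostly by clients that have not yet connected. Near time $\tau$, the last of them connects, and its value is divided among about $pm$ clients. The squared error then falls by a factor of order $m$. The members of that cohort hold the new value until the last of *them* reconnects, about $\tau$ rounds later, and the drop repeats.

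## IV. METHOD: FRACTIONAL MOMENTS

We first evaluate $\rho(t)$, so that later comparisons are with the true mean-square rate. The only tool needed is *thinning*. If $\mathcal B\subseteq\mathcal A\subseteq\mathcal U$, then $W_{\mathcal A}=W_{\mathcal A}W_{\mathcal B}$, and Jensen's inequality gives

$$\sum_{i\in\mathcal U}|(W_{\mathcal A}x)_i|^\beta\le\sum_{i\in\mathcal U}|(W_{\mathcal B}x)_i|^\beta,\qquad\beta\ge1. \tag{2}$$

**Lemma 1 (Mean-square rate).** $1-c_t\le\rho(t)\le1-c_t+\frac1{m-1}$.

Moments of order $\beta<2$ give less weight to long outages. To use them, we need a permutation form of the von Bahr–Esseen inequality [11].

**Lemma 2 (Cancellation).** *Let $1\le\beta\le2$, let $a,x\in\mathbb R^m$, let $\bar x$ be the mean of $x$, and let $\sigma$ be a uniform permutation. Then*

$$\mathbb E\Big|\sum_ja_j(x_{\sigma(j)}-\bar x)\Big|^\beta\le\frac2m\|a\|_\beta^\beta\|x\|_\beta^\beta.$$

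*In particular, for a uniform subset $\mathcal B$ of size $k\ge1$,*

$$\mathbb E|\bar x_{\mathcal B}-\bar x|^\beta\le\frac{2k^{1-\beta}}m\|x\|_\beta^\beta. \tag{3}$$

**Lemma 3 (Fractional contraction).** *For $1\le\beta\le2$ and $x\perp\mathbf 1$,*

$$\mathbb E\|W^{(t)}x\|_\beta^\beta\le\big(1-c_t+2m^{1-\beta}\big)\|x\|_\beta^\beta.$$

For large $m$, every fixed moment $\beta\in(1,2]$ thus contracts by nearly the same factor. Taking $\beta$ close to 1 doubles the resulting exponent.

## V. MIXING RESULTS

### A. Assumptions

Theorem 1 needs only the model of Section II. The exact rates are obtained in the following two settings.

**Assumption 1 (Static links).** For a constant $c>0$, we have $p_i^t=p_i\in[c,1-c]$. The $p_i$ may depend on $m$.

In this setting, $n(v)=\sum_i(1-p_i)^v$ is the expected number of clients that stay silent for $v$ rounds. Define the *cover time* $\tau$ by $n(\tau)=1$. Then $\tau=\Theta(\log m)$.

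**Assumption 2 (Small cohorts).** In place of independence across clients, the cohorts are i.i.d. and uniformly distributed given their size $K_m$. Moreover, $K_m\to K$ in distribution, $\sup_m\mathbb Ee^{K_m}<\infty$, and $\mathbb P(K\ge2)>0$.

An empty cohort acts like a singleton, so under Assumption 2 we count it as one and take $K_m\ge1$. The assumption covers uniform sampling of $k$ clients, including pairwise gossip, and independent links with $p_i^t=\kappa/m$.

### B. Results

**Theorem 1 (Time-varying links).** *Let $\beta_m=1+\log\log m/\log m$ and $\delta\in(0,1)$. For any link probabilities, with probability at least $1-\delta$, simultaneously for all $t$,*

$$\|\Pi_t-J\|^2\le\Big(\frac{2m}\delta\Big)^2\prod_{r=1}^t\Big(\rho(r)+\frac2{\log m}\Big)^{2/\beta_m}\le\Big(\frac{2m}\delta\Big)^2\big(\rho^2+o(1)\big)^t,$$

*where $o(1)$ depends only on $m$.*

A lower bound has to rule out cancellation between positive and negative errors. The next lemma shows that the last members of a cohort pass their error on to a new cohort, losing at most a factor $m$.

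**Lemma 4 (Relay).** *Suppose Assumption 1 holds. Fix $\epsilon\in(0,\frac14)$ and put $u=\lfloor(1-\epsilon)\tau\rfloor$. Suppose $|x_i|\ge a>0$ on a set $\mathcal A^0$ with $\sum_{i\in\mathcal A^0}(1-p_i)^v\ge\frac c2n(v)$ for $0\le v\le u$. Then there is $b=b(c,\epsilon)>0$ such that, w.h.p., there are rounds $0=t_0<t_1<\cdots$ with the following properties whenever $t_j\le e^{b\log^2m}$:*

1. *$(1-3\epsilon)\tau\le t_{j+1}-t_j\le u$.*
2. *For $0\le v\le u$, at least $\frac c4n(v)$ entries of $x^{t_j+v}$ have modulus at least $am^{-j}$.*

**Theorem 2 (Static nonuniform links).** *Suppose Assumption 1 holds, $t/\log m\to\infty$, and $\log t=o(\log^2m)$. Then*

$$-\frac1t\log\|\Pi_t-J\|=\frac{\log m}\tau+o_P(1).$$

**Theorem 3 (Small cohorts).** *Suppose Assumption 2 holds, $t/(m\log m)\to\infty$, and $\log t=o(m)$. Put $\psi(\beta)=\mathbb E[K-K^{2-\beta}]$. Then*

$$-\frac mt\log\|\Pi_t-J\|=\max_{1\le\beta\le2}\frac{\psi(\beta)}\beta+o_P(1).$$

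*The maximum equals the mean-square value $\psi(2)/2$ if $2\,\mathbb E\log K\ge\mathbb EK-1$, and is strictly larger otherwise.*

Some restriction on $t$ is necessary, because the product can become exactly $J$. Let $T_{\rm ex}=\min\{t:\Pi_t=J\}$. Powers of two are known to be special for finite-time pairwise gossip [12]. Here they make exact consensus occur far sooner than the first round with all links active.

**Proposition 2 (Exact consensus).** *Let $p_i^t=\frac12$. If $m$ is prime, then $T_{\rm ex}$ is geometric with mean $2^m$. If $m$ is a power of two, then w.h.p.*

$$e^{\Omega(\log^2m)}\le T_{\rm ex}\le e^{O(\log^4m)}.$$

Finally, we return to FedPBC itself, along a direction of negative curvature such as the unstable direction of a saddle. Let the local objectives be $F_i(z)=-\frac L2z^2-u_iz$, where $L>0$ and the $u_i$ have empirical variance $\zeta^2>0$. All clients start from the same point and take $s$ exact gradient steps of size $\eta$ before each averaging. Let $e^t$ be the vector of deviations of the client models from their mean.

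**Corollary 1.** *Fix $L,\eta,s,c$, put $g=(1+\eta L)^s$, and suppose $p_i^t\ge c$. If $g(1-c)<1$, then for all large $m$,*

$$\sup_t\frac1m\mathbb E\|e^t\|_1\le C\zeta,$$

*with $C$ independent of $m$. If $p_i^t=c$, this supremum is infinite when $g(1-c)>1$, whereas $\mathbb E\|e^t\|^2$ already diverges when $g^2(1-c)>1$.*

**Remark 1.**

1. **On sharpness.** For uniform links, Theorem 2 gives $\|\Pi_t-J\|^2=\rho^{(2+o_P(1))t}$. The exponent 2 in Theorem 1 is therefore optimal.
2. **On the weakest link.** By Lemma 1, one weak link determines $\rho$. Suppose instead that $m^\alpha$ clients have probability $c$ and the rest have probability $p>c$. The pathwise factor for the squared norm tends to $\max\{(1-c)^{2/\alpha},(1-p)^2\}$. A set of $m^{o(1)}$ weak links has no effect on it.
3. **On the transition.** For cohorts of size $k$, the condition $2\log k\ge k-1$ holds for $k=2,3$ and fails for $k\ge4$. The ratio of the two exponents tends to 2 as $k\to\infty$. For $p_i^t=\kappa/m$, the condition is $\sum_{k\ge2}(2\log k-k+1)\kappa^k/k!\ge0$. After division by $\kappa^3$ the left side is decreasing, so there is a single threshold, at $\kappa\approx2.4$.
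4. **On optimization.** Corollary 1 shows that consensus tolerates about twice as many local steps as the mean square indicates. We do not claim a better order for the stationarity bound of [1].
5. **On what remains open.** We have not determined the rate for each individual time-varying schedule, or for cohort sizes $1\ll k\ll m$. The exponents 2 and 4 in Proposition 2 also leave a gap.

## VI. NUMERICAL ILLUSTRATION

The following values are evaluations of the limiting formulas, not simulations. The limits can be approached slowly in $m$.

First, let weak links have probability $0.1$ and all other links probability $0.9$. The table gives the contraction factor per round of the squared error.

| Number of weak links | Bound in [1] | Mean square (Lemma 1) | Pathwise (Theorem 2) |
|---|---|---|---|
| $m/2$ | 0.9999875 | 0.9 | 0.81 |
| $\sqrt m$ | 0.9999875 | 0.9 | 0.6561 |
| $1$ | 0.9999875 | 0.9 | 0.01 |

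Next, consider cohorts of fixed size $k$ in Theorem 3.

| $k$ | 2 | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Maximizing $\beta$ | 2 | 2 | 1.94 | 1.69 | 1.44 | 1.34 |
| Pathwise / mean-square exponent | 1 | 1 | 1.001 | 1.05 | 1.22 | 1.35 |

## APPENDIX

We use three published results.

**(F1) Bilinear interpolation [13].** Suppose a complex bilinear map has norm at most $C_1$ from $\ell_1\times\ell_1$ to $L_1$, and at most $C_2$ from $\ell_2\times\ell_2$ to $L_2$. For $\omega\in[0,1]$ and $1/\beta=1-\omega/2$, its norm from $\ell_\beta\times\ell_\beta$ to $L_\beta$ is at most $C_1^{1-\omega}C_2^\omega$.

**(F2) Kolmogorov–Rogozin inequality [14].** Put $Q(X,\lambda)=\sup_z\mathbb P(z\le X\le z+\lambda)$. Let the $X_i$ be independent, and suppose at least $N$ of them satisfy $Q(X_i,\lambda)\le1-c'$. For $\Lambda\ge\lambda>0$ and an absolute constant $C_0$,

$$Q\Big(\sum_iX_i,\Lambda\Big)\le\frac{C_0\Lambda}{\lambda\sqrt{c'N}}.$$

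**(F3) Growth of a branching random walk [15].** Consider a branching process with positive multiplicative weights, started from one particle of weight 1, in which every particle has at least one child. Suppose $\phi(b)=\mathbb E\sum w^b$, summed over the first generation, is finite for all $b\ge0$. Let $N_T(v)$ count the particles of generation $T$ with weight at least $e^{-vT}$. If $\mu(v)=\inf_{b\ge0}e^{bv}\phi(b)>1$, then $N_T(v)^{1/T}\to\mu(v)$ almost surely.

We also use the following observation. Let $x^{(1)},\dots,x^{(m)}$ be the columns of $I-J$. For $1\le\beta\le2$,

$$\|\Pi_t-J\|^\beta\le\|\Pi_t-J\|_F^\beta\le\sum_j\|\Pi_tx^{(j)}\|_\beta^\beta,\qquad\|x^{(j)}\|_\beta^\beta\le2. \tag{4}$$

### Proof of Lemma 1

Since $W^{(t)}$ is an orthogonal projection, $\rho(t)$ is the largest eigenvalue of $M=\mathbb EW^{(t)}$ on $\mathbf 1^\perp$. We have $M_{ii}\ge1-p_i^t+p_i^t/m$. Hence the Rayleigh quotient of $x^{(i)}$ is

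$$\frac{M_{ii}-1/m}{1-1/m}\ge1-p_i^t.$$

For a cohort $\mathcal B$ whose law is invariant under permutations, $\mathbb EW_{\mathcal B}$ acts on $\mathbf 1^\perp$ as a scalar. Taking traces shows that this scalar is

$$1-\frac{\mathbb E(|\mathcal B|-1)^+}{m-1}. \tag{5}$$

Form $\mathcal B$ by keeping each $i\in\mathcal A^t$ independently with probability $c_t/p_i^t$, and take $\mathcal B=\emptyset$ if $c_t=0$. Each client then lies in $\mathcal B$ independently with probability $c_t$. By (2) and (5),

$$\rho(t)\le1-\frac{mc_t-1}{m-1}\le1-c_t+\frac1{m-1}.\qquad∎$$

### Proof of Lemma 2

The sum is bilinear in $(a,x)$, which we allow to be complex. Its first absolute moment is at most $\frac2m\|a\|_1\|x\|_1$. Its second absolute moment is

$$\frac{\|a-\bar a\mathbf 1\|^2\,\|x-\bar x\mathbf 1\|^2}{m-1}\le\frac2m\|a\|^2\|x\|^2,$$

where $\bar a$ is the mean of $a$. By (F1), its $L_\beta$ norm is at most $(2/m)^{1/\beta}\|a\|_\beta\|x\|_\beta$. For (3), take $a$ equal to $1/k$ on $k$ coordinates and zero elsewhere. ∎

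### Proof of Lemma 3

Thin $\mathcal A^t$ to $\mathcal B$ as in the proof of Lemma 1. By (2),

$$\|W^{(t)}x\|_\beta^\beta\le\sum_{i\notin\mathcal B}|x_i|^\beta+|\mathcal B|\,|\bar x_{\mathcal B}|^\beta.$$

The first term has mean $(1-c_t)\|x\|_\beta^\beta$. Given $|\mathcal B|=k\ge1$, inequality (3) bounds the mean of the second by $\frac2mk^{2-\beta}\|x\|_\beta^\beta\le2m^{1-\beta}\|x\|_\beta^\beta$. ∎

### Proof of Theorem 1

Take $\beta=\beta_m$, so that $m^{1-\beta}=1/\log m$. By Lemmas 1 and 3,

$$\sum_j\|\Pi_tx^{(j)}\|_\beta^\beta\Big/\prod_{r\le t}\Big(\rho(r)+\frac2{\log m}\Big)$$

is a nonnegative supermartingale with initial value at most $2m$. By the maximal inequality, it never exceeds $2m/\delta$, with probability at least $1-\delta$. Now apply (4). The second inequality of the theorem holds because $(z+2/\log m)^{2/\beta_m}\to z^2$ uniformly on $[0,1]$. ∎

### Proof of Lemma 4

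For $v\le u$, we have $n(v)\ge n(u)\ge(1-c)^{-\epsilon\tau}$. Therefore $N_0=\lceil\frac c4n(u)\rceil$ is at least $m^{b'}$ for some $b'>0$ and all large $m$.

Let $N(r,v)$ count the members of $\mathcal A^r$ that are inactive in rounds $r+1,\dots,r+v$. It is a sum of independent indicators with mean at least $\frac c2n(v)$. By Chernoff's inequality and a union bound, w.h.p.

$$N(r,v)\ge\tfrac c4n(v)\qquad\text{for all }r\le e^{\log^2m}\text{ and }v\le u. \tag{6}$$

Let $a_r$ be the $N_0$-th largest modulus of an entry of $x^r$. Call round $r+1$ *bad* if

$$\Big|\sum_{i\in\mathcal A^{r+1}}x_i^r\Big|<a_r.$$

This is impossible if $a_r=0$. Otherwise, condition on the past and apply (F2) to $X_i=x_i^r\mathbb 1\{i\in\mathcal A^{r+1}\}$, with $\lambda=a_r/2$ and $\Lambda=2a_r$. The round is bad with conditional probability at most $4C_0/\sqrt{cN_0}$.

Thus any given $\lceil\epsilon\tau\rceil$ consecutive rounds are all bad with probability $e^{-\Omega(\log^2m)}$. For a small $b\in(0,1)$, w.h.p. there is no such run before round $2e^{b\log^2m}$.

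On these two events, we construct the $t_j$ inductively so that $|x_i^{t_j}|\ge am^{-j}$ on $\mathcal A^{t_j}$. This holds for $j=0$. If it holds for $j$, then property 2 follows from (6), since inactive clients keep their values. In particular, $a_r\ge am^{-j}$ for $t_j\le r\le t_j+u$.

Choose $t_{j+1}$ to be a round that is not bad among the last $\lceil\epsilon\tau\rceil$ rounds up to $t_j+u$. Property 1 holds for large $m$. The cohort of this round has a sum of modulus at least $am^{-j}$, so $|y_{t_{j+1}}|\ge am^{-j-1}$. ∎

### Proof of Proposition 1

By (5), $\mathbb E\|x^t\|^2=\rho^t\|x\|^2$, and Lemma 1 gives the first claim. Put $q=1-p$, so that $q^\tau=1/m$.

*a) Lower bound.* The set $\mathcal A^0=\{i:x_i^2\ge c/2\}$ has at least $cm/2$ elements, so Lemma 4 applies. Let $j=\lfloor\theta\rfloor$. For small $\epsilon$,

$$0\le t-t_j\le(\theta-j+3j\epsilon)\tau\le u.$$

Property 2 then gives, w.h.p.,

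$$\|x^t\|^2\ge\frac{c^2}8\,mq^{t-t_j}m^{-2j}\ge\frac{c^2}8\,m^{1-\theta-j-3j\epsilon}.$$

Since $\epsilon$ is arbitrary, the lower bound follows.

*b) Upper bound.* Now define $N(r,v)$ with $\mathcal A^0=[m]$, and put $\Lambda=\log^3m$. We have $\mathbb EN(r,v)\le mq^v$. By (3) with $\beta=2$ and the bound $\mathbb E[1/|\mathcal A^r|;\,\mathcal A^r\ne\emptyset]\le2/(pm)$, the conditional mean of $y_r^2$ is $O(\|x^{r-1}\|^2/m^2)$.

Markov's inequality and a union bound over $O(\log^2m)$ events show that, w.h.p., for all $r,v\le t$,

$$N(r,v)\le\Lambda mq^v,\qquad y_r^2\le\Lambda\|x^{r-1}\|^2/m^2.$$

Let $\tau'$ be the largest integer with $\Lambda mq^{\tau'}\ge1$, so that $\tau'=\tau+O(\log\log m)$. Since $N(r,v)$ is an integer, it vanishes for $v>\tau'$.

Grouping the clients by their last active round gives

$$\|x^r\|^2\le N(0,r)+\sum_{l=1}^rN(l,r-l)\,y_l^2.$$

Hence $E_r=\|x^r\|^2/(mq^r)$ satisfies $E_0\le1$ and

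$$E_r\le\Lambda\,\mathbb 1\{r\le\tau'\}+\epsilon_m\max_{(r-\tau'-1)^+\le l<r}E_l,\qquad\epsilon_m=\frac{\Lambda^2(\tau'+1)}{qm}=m^{-1+o(1)}.$$

By induction, $E_r\le2\Lambda\epsilon_m^{\lfloor r/(\tau'+1)\rfloor}$. Since $\theta$ is not an integer, $\lfloor t/(\tau'+1)\rfloor=\lfloor\theta\rfloor$ for large $m$. Thus $\|x^t\|^2\le m^{1-\theta-\lfloor\theta\rfloor+o(1)}$. ∎

### Proof of Theorem 2

Put $\gamma=\log m/\tau$, which lies between $\log\frac1{1-c}$ and $\log\frac1c$. Fix $\epsilon\in(0,\frac14)$.

*a) Lower bound on the norm.* Take $x\perp\mathbf 1$ with entries $\pm1$, except for one zero if $m$ is odd. Let $\mathcal A^0$ be its support. Lemma 4 applies because $n(u)\to\infty$. The last $t_j\le t$ has $j\le t/((1-3\epsilon)\tau)$. Therefore, w.h.p.,

$$\|\Pi_t-J\|\ge m^{-1/2-j}\ge m^{-1/2}e^{-\gamma t/(1-3\epsilon)}.$$

*b) A potential for the upper bound.* Put $\beta=1+\epsilon$ and $\gamma'=(1-\epsilon)\gamma$. Split the clients into the slow set $\mathcal S=\{i:1-p_i>e^{-\gamma'}\}$ and its complement $\mathcal F$. Each slow client contributes at least $m^{-(1-\epsilon)}$ to $n(\tau)=1$, so $|\mathcal S|\le m^{1-\epsilon}$.

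We condition on the $\sigma$-field $\mathcal G$ generated by all past and future links of the slow clients. For $i\in\mathcal S$, let $R_i^r=\min\{v\ge1:i\in\mathcal A^{r+v}\}$. For any $x\perp\mathbf 1$, define

$$V_r=\sum_{i\in\mathcal F}|x_i^r|^\beta+\sum_{i\in\mathcal S}e^{\gamma'R_i^r}|x_i^r|^\beta,\qquad Z_r=\sum_{i\in\mathcal S}e^{\gamma'R_i^r}.$$

Note that $V_r\ge\|x^r\|_\beta^\beta$.

Write $\mathcal A=\mathcal A^{r+1}$. Thin $\mathcal A\cap\mathcal F$ to a set $\mathcal B$ that contains each member of $\mathcal F$ independently with probability $1-e^{-\gamma'}$. Apply (2) with $\mathcal U=\mathcal F\cup\mathcal A$. Since $R_i^r=1$ on $\mathcal S\cap\mathcal A$ and $R_i^{r+1}=R_i^r-1$ on $\mathcal S\setminus\mathcal A$, we obtain

$$V_{r+1}\le\sum_{i\in\mathcal F\setminus\mathcal B}|x_i^r|^\beta+\sum_{i\in\mathcal S}e^{\gamma'(R_i^r-1)}|x_i^r|^\beta+|\mathcal B|\,|\bar x^r_{\mathcal B}|^\beta+Z_{r+1}|y_{r+1}|^\beta.$$

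Take expectations given $\mathcal G$ and the first $r$ rounds. The first two terms together have mean $e^{-\gamma'}V_r$.

For the third term, $x^r\perp\mathbf 1$ and Hölder's inequality give

$$|\mathcal F|\,|\bar x^r_{\mathcal F}|^\beta=|\mathcal F|^{1-\beta}\Big|\sum_{i\in\mathcal S}x_i^r\Big|^\beta\le\Big(\frac{|\mathcal S|}{|\mathcal F|}\Big)^{\beta-1}V_r.$$

By (3), applied within $\mathcal F$, the mean of $|\mathcal B|\,|\bar x^r_{\mathcal B}-\bar x^r_{\mathcal F}|^\beta$ is at most $2|\mathcal F|^{1-\beta}V_r$. So the third term has mean $o(1)V_r$.

For the fourth term, Jensen's inequality gives $|y_{r+1}|^\beta\le2V_r/(1+|\mathcal A\cap\mathcal F|)$, which has mean $O(V_r/m)$. Altogether, for a constant $C$ and a deterministic $\delta_m\to0$,

$$\mathbb E[V_t\mid\mathcal G]\le V_0\,e^{-\gamma't}\prod_{r=1}^t\Big(1+\delta_m+\frac{CZ_r}m\Big). \tag{7}$$

*c) Bounding $Z_r$.* Its law does not depend on $r$, so we drop the index. We have

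$$Z\le\sum_{v\ge0}e^{\gamma'(v+1)}\,\#\{i\in\mathcal S:R_i>v\}.$$

For $v\le\tau$, Hölder's inequality and $n(\tau)=1$ give

$$e^{\gamma'v}\sum_{i\in\mathcal S}(1-p_i)^v\le e^{\gamma'v}|\mathcal S|^{1-v/\tau}\le m^{1-\epsilon}.$$

For $\tau\le v\le(1+\epsilon/2)\tau$, the left side is at most $e^{\gamma'v}\le m^{1-\epsilon/2}$.

Let $R=\max_{i\in\mathcal S}R_i$, with $R=0$ if $\mathcal S$ is empty, and let $\mathcal E=\{R\le\lceil(1+\epsilon/2)\tau\rceil\}$. The preceding bounds give $\mathbb E[Z;\mathcal E]=o(m)$. Moreover,

$$\mathbb P(\mathcal E^c)\le(1-c)^{\epsilon\tau/2}=m^{-\Omega(1)},\qquad Z\le me^{\gamma'R},\qquad\mathbb ER^2=O(\log^2m).$$

Using Cauchy–Schwarz on $\mathcal E^c$, we conclude that

$$\mathbb E\log(1+\delta_m+CZ/m)=o(1),\qquad\mathbb E\log(1+Z)=O(\log m).$$

*d) Putting them together.* Sum (7) over the initial vectors $x^{(j)}$, each of which has $V_0\le2(1+Z_0)$. By (4),

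$$\mathbb E\big[\|\Pi_t-J\|^\beta\mid\mathcal G\big]\le e^{-\gamma't+Y},$$

where $Y\ge0$ is $\mathcal G$-measurable and $\mathbb EY=O(\log m)+o(t)=o(t)$. Two applications of Markov's inequality give, w.h.p.,

$$\|\Pi_t-J\|\le\exp\Big(-\frac{1-\epsilon}{1+\epsilon}\gamma t+o(t)\Big).$$

Letting $\epsilon\to0$ here and in a) completes the proof. ∎

### Proof of Theorem 3

The function $\psi$ is smooth and strictly concave, with $\psi(1)=0$ and $\psi'(1)>0$. Put $H(\beta)=\beta\psi'(\beta)-\psi(\beta)$. Then $H$ is strictly decreasing on $[1,2]$, and $(\psi(\beta)/\beta)'=H(\beta)/\beta^2$.

So there is a unique maximizer $\beta_*\in(1,2]$, and either $\beta_*=2$ or $H(\beta_*)=0$. The first case occurs exactly when

$$H(2)=2\,\mathbb E\log K-(\mathbb EK-1)\ge0.$$

By (5), the mean-square value is $\psi(2)/2$. This proves the last sentence of the theorem.

Write $\gamma_*=\psi(\beta_*)/\beta_*$. We divide time into blocks of $Tm$ rounds, where $T$ is a large fixed integer, and put $P=\Pi_{Tm}$.

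*a) Upper bound on the norm.* Take $\beta=\beta_*$, and define $\psi_m$ as $\psi$ with $K_m$ in place of $K$. Then $\psi_m(\beta)\to\psi(\beta)$. For a probability vector $w$, subadditivity of $z^{\beta-1}$ gives

$$\Big(\sum_{i\in\mathcal A}w_i\Big)^\beta\le\sum_{i\in\mathcal A}w_i^\beta+\sum_{i\in\mathcal A}w_i\Big(\sum_{l\in\mathcal A\setminus\{i\}}w_l\Big)^{\beta-1}.$$

Given $|\mathcal A|=k$ and $i\in\mathcal A$, the inner sum has mean at most $k/m$. By Jensen's inequality,

$$\mathbb E\|W_{\mathcal A}w\|_\beta^\beta\le\Big(1-\frac{\psi_m(\beta)}m\Big)\|w\|_\beta^\beta+m^{-\beta}\,\mathbb EK_m.$$

Iterating $Tm$ times shows that every column of $P$ satisfies $\mathbb E\sum_iP_{ij}^\beta\le e^{-T\psi(\beta)}+o(1)$.

The law of $P$ is invariant under relabeling the clients. Hence $\mathbb E\|Px\|_\beta^\beta$ does not change if $x$ is first permuted uniformly and independently. Applying Lemma 2 to each row gives, for $x\perp\mathbf 1$ and large $m$,

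$$\mathbb E\|Px\|_\beta^\beta\le\frac2m\sum_{i,j}\mathbb E[P_{ij}^\beta]\,\|x\|_\beta^\beta\le3e^{-T\psi(\beta)}\|x\|_\beta^\beta.$$

The blocks are independent, and the leftover rounds do not increase the $\ell_\beta$ norm. By (4),

$$\mathbb E\|\Pi_t-J\|^\beta\le2m\big(3e^{-T\psi(\beta)}\big)^{\lfloor t/(Tm)\rfloor}.$$

By Markov's inequality, w.h.p. $-\frac mt\log\|\Pi_t-J\|\ge\gamma_*-\frac{\log3}T-o(1)$.

*b) The rows of one block.* Consider the branching process in which a particle of weight $w$ splits, at rate $k\,\mathbb P(K=k)$, into $k$ particles of weight $w/k$. Started from weight 1, it satisfies $\mathbb E\sum w^b=e^{-T\psi(b)}$ at time $T$, for every $b\ge0$. In particular, its population is finite.

Choose two independent uniform row indices, and compute those rows of $P$ by reading the rounds backward. As long as no cohort meets the union of their supports in two or more sites, a cohort of size $k$ that meets it performs exactly such a split.

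While the union has at most $M$ sites, a given site is the only one hit by a cohort of size $k$ with probability $(k\,\mathbb P(K=k)+o(1))/m$ per round. The probability of a double hit during this part of the block is $O(TM^2/m)$. Let $m\to\infty$ and then $M\to\infty$. The two lists of nonzero weights converge in law to two independent copies of the branching process at time $T$. The possible lists form a countable set, so the convergence is in total variation.

By symmetry, the sites carrying these weights are a uniform sample without replacement. Hence the two corresponding entries of $Px$ are within $o(1)$ in total variation, uniformly in $x$, of two independent copies of

$$\sum_jw_j\xi_j. \tag{8}$$

Here the $w_j$ are the branching weights, and the $\xi_j$ are independent uniformly chosen entries of $x$.

*c) One block preserves the spread.* Let $S_a(x)$ be the fraction of ordered pairs $(i,l)\in[m]^2$ with $|x_i-x_l|>a$. If $S_a(x)\ge\frac12$, then $Q(\xi_j,a)\le2^{-1/2}$.

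Fix $\epsilon>0$. For $\beta\in(1,\beta_*)$, put $v=\psi'(\beta)$. Then $H(\beta)>0$, and

$$v-\frac{H(\beta)}2=\frac{\psi(\beta)}\beta+H(\beta)\Big(\frac1\beta-\frac12\Big)\longrightarrow\gamma_*\qquad\text{as }\beta\uparrow\beta_*.$$

Choose $\beta$ and $h\in(0,H(\beta))$ with $v-h/2\le\gamma_*+\epsilon$. By concavity, $\inf_{b\ge0}(bv-\psi(b))=H(\beta)$. By (F3), applied at integer times, the following holds with probability at least $\frac{15}{16}$ for large $T$: at least $e^{hT}$ weights are at least $e^{-vT}$.

Given such weights, apply (F2) to (8), with

$$\lambda=e^{-vT}a,\qquad\Lambda=2\vartheta a,\qquad\vartheta=\epsilon_0e^{(h/2-v)T}.$$

For a small absolute constant $\epsilon_0$ and large $T$, we have $\Lambda\ge\lambda$, and the sum falls in any given interval of length $\Lambda$ with probability at most $\frac18$. Therefore, for large $m$,

$$S_a(x)\ge\tfrac12\quad\Longrightarrow\quad\mathbb ES_{\vartheta a}(Px)\ge\tfrac34. \tag{9}$$

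*d) Concentration.* Consider the Doob martingale of $S_{\vartheta a}(Px)$ with respect to the cohorts. Replacing $\mathcal A^r$ by another set $\mathcal A'$ changes at most $|\mathcal A^r|+|\mathcal A'|$ coordinates after round $r$. Each later round multiplies the expected number of changed coordinates by at most $1+\mathbb EK_m^2/m$. Each changed coordinate alters $S_{\vartheta a}$ by at most $2/m$. So the martingale increments satisfy

$$|D_r|\le C(|\mathcal A^r|+1)/m,$$

where $C$ depends on $T$ but not on $m$, $x$ or $a$.

For $0\le\nu\le m/(2C)$, the exponential moment in Assumption 2 gives

$$\mathbb E[e^{-\nu D_r}\mid\text{past}]\le1+\nu^2\,\mathbb E[D_r^2e^{\nu|D_r|}\mid\text{past}]\le e^{C'\nu^2/m^2}.$$

Take $\nu$ to be a small multiple of $m$. Together with (9), this shows that for some $c_1>0$,

$$S_a(x)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\big(S_{\vartheta a}(Px)<\tfrac12\big)\le e^{-c_1m}.$$

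*e) Putting them together.* Start from $x=(1,2,\dots,m)^\top$ and $a=\frac12$. Apply d) to $j=\lceil t/(Tm)\rceil$ successive blocks. Since $\log t=o(m)$, all of them succeed w.h.p. Two entries of $\Pi_{jTm}x$ then differ by more than $\vartheta^j/2$. The norm $\|\Pi_r-J\|$ is nonincreasing in $r$, so

$$\|\Pi_t-J\|\ge\frac{\vartheta^j}{4m^{3/2}}.$$

Hence, w.h.p.,

$$-\frac mt\log\|\Pi_t-J\|\le\gamma_*+\epsilon+\frac{\log(1/\epsilon_0)}T+o(1).$$

Let $T\to\infty$ and $\epsilon\to0$, and combine with a). ∎

### Proof of Proposition 2

Let $m$ be prime. Until a round has $\mathcal A^t=[m]$, every entry of $\Pi_t$ is a rational number whose denominator is not divisible by $m$. So no entry equals $1/m$, and $T_{\rm ex}$ is the first such round.

Now let $m=2^k$ with $k\ge3$. The lower bound follows from Lemma 4, with the initial vector from part a) of the proof of Theorem 2. For the upper bound, we describe an event of probability $e^{-O(k^4)}$ on which $\Pi_{t_*}=J$, where $t_*=k^2+2k$. Repeating the trial on disjoint intervals then proves the claim.

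Let $G_b$ be the current group of clients whose last active round is $b$, and let $G_0$ contain those never active. The event will depend only on the cohorts. We follow an arbitrary $x\perp\mathbf 1$.

*a) The first $k+1$ rounds.* In rounds $1,\dots,k-1$, exactly half of every group is active. Afterward, $|G_0|=2$ and $|G_b|=2^b$ for $1\le b<k$. In round $k$, all of $G_0$, none of $G_1$, and half of every other group are active.

Now $x^k$ is constant on each group, and every group has even size. In round $k+1$, half of every group is active, so $y_{k+1}=0$. Call these $m/2$ clients *settled*, and call $G_1,\dots,G_k$ *live*. At this point, $|G_1|=1$ and $|G_b|=2^{b-2}$ for $2\le b\le k$.

*b) The remaining rounds.* Each live group is halved in every round until a prescribed round in which it is *absorbed*, meaning that all its members are active. The schedule is:

- $G_1$ is absorbed in round $k+2$.
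- For $2\le b\le k$, $G_b$ is absorbed in round $b+k$.
- A later live group $G_b$ is absorbed in round $b+k-1$ if $k-1$ divides $t_*-b$, and in round $b+k$ otherwise.

An absorbed group has size 1 or 2. Suppose a round absorbs $D$ clients and begins with $z$ settled clients. We require $(z-D)/2$ of the settled clients to be active, so that the cohort has size $m/2$.

If $D=0$, the cohort's sum is half the total, which is zero, and its members become settled. If $D>0$, the cohort becomes a new live group. Thus settled clients always hold the value zero.

*c) Feasibility.* The live groups that are not absorbed have even sizes, so $z-D$ is even. It remains to check that $z\ge D$.

In round $k+2$, we have $D=2$ and $z=m/2$. Afterward there are at most $k-1$ live groups, whose sizes are distinct members of $\{1,2,\dots,2^{k-1}\}$. So $D\le3$. If $D=1$, then $z+D\ge2$. If $D=2$, then $z+D\ge4$. If $D=3$, some size at least 4 is missing, and $z+D\ge8$. In each case $z\ge D$.

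*d) Termination.* The successors of $G_1,\dots,G_k$ are born by round $2k$, at least $k^2$ rounds before $t_*$. Along a chain of successors, at most $k-2$ lifetimes of length $k$ make the remaining time divisible by $k-1$. Lifetimes of length $k-1$ then lead exactly to $t_*$.

So round $t_*$ absorbs every live group. Its cohort's sum is the total, which is zero, and hence $x^{t_*}=0$.

*e) Probability.* The requirements of a round can be met by fixing the states of at most six clients and activating exactly half of at most $k+2$ disjoint sets of even size. This has conditional probability at least $2^{-6}(m+1)^{-k-2}=e^{-O(k^2)}$. There are $O(k^2)$ rounds, which gives the claimed probability. ∎

### Proof of Corollary 1

The local steps of client $i$ map $z$ to $gz+(g-1)u_i/L$. Put $v=\frac{g-1}L(I-J)(u_1,\dots,u_m)^\top$. Then

$$e^t=W^{(t)}(ge^{t-1}+v),\qquad e^0=0.$$

If $g(1-c)<1$, there are $\beta\in(1,2]$ and $\chi<1$ such that $g(1-c+2m^{1-\beta})^{1/\beta}\le\chi$ for all large $m$. Lemma 3 and Minkowski's inequality give

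$$\big(\mathbb E\|e^t\|_\beta^\beta\big)^{1/\beta}\le\frac{\|v\|_\beta}{1-\chi}.$$

Comparing normalized $\ell_1$, $\ell_\beta$ and $\ell_2$ norms proves the first claim, with $C=(g-1)/(L(1-\chi))$.

If $p_i^t=c$, then (5) gives $\mathbb Ee^t=\rho\,(g\,\mathbb Ee^{t-1}+v)$, and $\rho\ge1-c$ by Lemma 1. Thus $\mathbb Ee^t$ is a nonnegative multiple of $v$, and it diverges when $g(1-c)>1$. Finally,

$$\mathbb E\|e^t\|^2=\rho\,\mathbb E\|ge^{t-1}+v\|^2\ge\rho g^2\,\mathbb E\|e^{t-1}\|^2+\rho\|v\|^2,$$

which diverges when $g^2(1-c)>1$. ∎
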